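\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\cost}{\mathscr{C}}
\newcommand{\leak}{\mathscr{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bD}{\mathbf{D}}

\title{A Short Proof that Two Deterministic Schemes Suffice\\
under Maximal Leakage with Staircase Nondecreasing Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delays and padding reduce what a side channel reveals, but they cost time and bandwidth. Wu, Wagner, and Suh showed that, for finite alphabets and staircase nondecreasing costs, the cheapest protection meeting a bound on maximal leakage can be taken to be a mixture of at most two deterministic schemes. Their proof repeatedly perturbs an optimal scheme and then applies convex duality. We prove the full theorem by a single averaging argument based on Madow's systematic sampling. The proof needs no iteration, duality, or linear programming theory. It also identifies the mixture: for a leakage bound of $\log L$, one may use the cheapest deterministic schemes with at most $\lfloor L\rfloor$ and at most $\lfloor L\rfloor+1$ outputs.
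\end{abstract}

\section{Introduction}

Running times and packet sizes can reveal secrets to an observer. A system can hide them by adding delay or padding, and its designer would like to pay as little as possible for a given level of protection. Wu, Wagner, and Suh \cite{wws} studied this trade-off with maximal leakage \cite{iwk} as the metric. They considered finite alphabets and \emph{staircase nondecreasing} costs, under which each input may be sent to any output from some point onward, and later outputs cost at least as much as earlier ones. Their main theorem says that mixing two deterministic schemes is then enough to reach any point of the optimal trade-off curve.

The proof in \cite{wws} uses a normal form for schemes, a nine-step procedure that builds a perturbation, five lemmas, a descent on a measure of randomness, and conjugate functions. This paper makes two contributions, both in the setting of \cite{wws}:
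\begin{enumerate}
\item We derive both parts of the theorem from one inequality, which we prove from scratch by averaging over a single uniform random number. The sampling device is due to Madow \cite{madow}.
\item The same inequality tells us which two schemes to mix and in what proportion. In particular, no mixing is needed when the leakage bound is the logarithm of an integer.
\end{enumerate}

We set up the model in Section~\ref{sec:model}, and we state the theorem and its implications in Section~\ref{sec:tradeoff}. Section~\ref{sec:related} covers earlier work and the origin of the ideas we use. Appendix~\ref{app} contains the complete proofs.

\section{Protection Schemes and Maximal Leakage}\label{sec:model}

In this section we recall the model of \cite{wws}. A system produces a value $X$ that depends on a secret, and the designer chooses a possibly random map from $X$ to the output $Y$ that the adversary observes.

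\begin{definition}\textbf{(Basic Notation)}
Let $\mathcal X=\{x_1,\dots,x_M\}$ and $\mathcal Y=\{y_1,\dots,y_N\}$. Fix a distribution $p(x)$ on $\mathcal X$ and costs $c(x,y)\in[0,\infty]$.
\begin{itemize}
\item An output $y$ is \emph{legal} for $x$ if $c(x,y)<\infty$.
\item A \emph{protection scheme} is a nonnegative $M\times N$ matrix $\bP=\{p_{xy}\}$ whose rows sum to $1$ and which vanishes on illegal pairs. We assume that every $x$ has a legal output, since otherwise there are no schemes.
\item The \emph{total cost} of $\bP$ is $\cost(\bP)=\sum_x p(x)\sum_y p_{xy}\,c(x,y)$, with illegal pairs omitted from the sum.
\item The \emph{exp-leak} of $\bP$ is $\leak(\bP)=\sum_y\max_x p_{xy}$. When $p$ has full support, its logarithm is the maximal leakage \cite{iwk}.
\item A scheme is \emph{deterministic} if each of its entries is $0$ or $1$.
\end{itemize}
\end{definition}

Total cost is linear in $\bP$. Exp-leak is convex in $\bP$, and it is at least $1$ because each row sums to $1$. The exp-leak of a deterministic scheme is the number of distinct outputs it uses.

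\section{Optimal Cost-Leakage Trade-offs}\label{sec:tradeoff}

We first define the optimization problem, then state the theorem, and finally describe what the new proof adds to it.

\subsection{Formulating the Optimization}

\begin{definition}\textbf{(Trade-off Curves)}
\begin{itemize}
\item A scheme $\bP$ \emph{achieves} the pair $(L,C)$ if $\leak(\bP)\le L$ and $\cost(\bP)\le C$.
\item $S$ is the set of pairs achieved by some scheme, and $S_d\subseteq S$ is the set of pairs achieved by some deterministic scheme.
\item $C^*(L)=\inf\{C:(L,C)\in S\}$ and $C_d^*(L)=\inf\{C:(L,C)\in S_d\}$.
\end{itemize}
\end{definition}

\subsection{Structural Result and Proof}

\begin{definition}\label{def:stair}\textbf{(Cost Constraints)}
The cost function is \emph{staircase nondecreasing} if it meets two conditions.
\begin{enumerate}
\item \emph{Column condition:} if $c(x_i,y)=\infty$ and $i<j$, then $c(x_j,y)=\infty$.
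\item \emph{Row condition:} if $c(x,y_i)<\infty$ and $i<j$, then $c(x,y_i)\le c(x,y_j)<\infty$.
\end{enumerate}
\end{definition}

Our proofs use only the row condition. It makes $y_N$ legal for every input, so there is a deterministic scheme with one output. There are finitely many deterministic schemes. Hence, for each integer $k\ge1$, there is a cheapest one with at most $k$ outputs, and its cost is $C_d^*(k)$.

\begin{remark}\textbf{(Inputs of Probability Zero)}
In \cite{wws}, a scheme is required to have finite total cost. This agrees with our definition when every $p(x)$ is positive. If $p(x)=0$ and one reads $0\cdot\infty$ as $0$, then $x$ may use any output. To cover that reading, replace row $x$ of the cost matrix by zeros. This changes no total cost and preserves the row condition.
\end{remark}

\begin{theorem}\label{thm:main}\textbf{(Main Theorem)}
Let $c$ be staircase nondecreasing.
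\begin{enumerate}
\item For every $\alpha>0$,
\[
\min_{(L,C)\in S}\,(C+\alpha L)=\min_{(L,C)\in S_d}(C+\alpha L).
\]
\item Let $L\ge1$, $k=\lfloor L\rfloor$, and $\lambda=L-k$. Let $\bP_1$ and $\bP_2$ be cheapest deterministic schemes with at most $k+1$ and at most $k$ outputs, respectively. Then $\bP=\lambda\bP_1+(1-\lambda)\bP_2$ achieves $(L,C^*(L))$. In particular $\leak(\bP)\le L$. Moreover,
\begin{equation}\label{eq:mix}
C^*(L)=\lambda\,C_d^*(\leak(\bP_1))+(1-\lambda)\,C_d^*(\leak(\bP_2)).
\end{equation}
\end{enumerate}
\end{theorem}

This contains Theorem~1 of \cite{wws}, whose second part asserts that some $\lambda$, $\bP_1$, and $\bP_2$ work and has ``$\le$'' in \eqref{eq:mix}.

To prove it, we take any scheme of exp-leak at most $L$ and lay its columns end to end along $[0,L)$. A randomly shifted copy of the integers then selects at most $k$ or $k+1$ columns, and each input moves to the first selected column that is legal for it. On average, this deterministic scheme costs no more than the original one. Appendices~\ref{app:round}--\ref{app:two} give the full argument.

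\subsection{Implications of Theorem \ref{thm:main}}

First, the theorem gives the whole trade-off curve:
\begin{equation}\label{eq:curve}
C^*(k+\lambda)=\lambda\,C_d^*(k+1)+(1-\lambda)\,C_d^*(k)
\qquad(k=1,2,\dots;\ 0\le\lambda<1).
\end{equation}
Thus a single deterministic scheme is optimal at every integer exp-leak bound, including those that lie inside a straight segment of the curve.

Second, an optimal scheme returned by a solver can be converted to a two-scheme mixture without the recursion of \cite{wws}. The proof of Lemma~\ref{lem:round} builds, from a scheme $\bP$ and a shift $\theta\in[0,1)$, a deterministic scheme $\bD_\theta$. Two fixed shifts are enough.

\begin{corollary}\label{cor:shift}\textbf{(Two Shifts)}
Let $c$ be staircase nondecreasing, let $\bP$ achieve $(L,C^*(L))$, and let $\lambda=L-\lfloor L\rfloor$. Then $\lambda\bD_0+(1-\lambda)\bD_\lambda$ also achieves $(L,C^*(L))$.
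\end{corollary}

The proof is in Appendix~\ref{app:shift}. As an example, take the optimal scheme from Section~5.4 of \cite{wws},
\[
\bP=\begin{bmatrix}
1/4&3/4&0&0\\ 0&1&0&0\\ 0&0&0&1\\ 0&0&0&1
\end{bmatrix},
\]
where $y_j$ is legal for $x_i$ when $j\ge i$. Here $L=9/4$. The column maxima give $y_1$, $y_2$, and $y_4$ the intervals $[0,\frac14)$, $[\frac14,\frac54)$, and $[\frac54,\frac94)$. Shift $0$ places points at $0,1,2$, so $\bD_0$ sends the four inputs to $y_1,y_2,y_4,y_4$. Shift $\frac14$ places points at $\frac14,\frac54$, so $\bD_{1/4}$ sends them to $y_2,y_2,y_4,y_4$. In this example the mixture $\frac14\bD_0+\frac34\bD_{1/4}$ is $\bP$ itself.

\section{Related Work}\label{sec:related}

The model and the theorem are due to Wu, Wagner, and Suh \cite{wws}, and theirs is the only earlier proof of this theorem that we know. We keep one of their ideas: under fixed column maxima, a row is cheapest when it is filled from the left. They call this water-filling, and it appears here, with its own proof, as inequality~\eqref{eq:window}. Averaging replaces the rest of their argument. Since the averaging applies to every scheme, we do not even need to know in advance that an optimal one exists.

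Placing intervals end to end and selecting those hit by a randomly shifted unit grid is Madow's systematic sampling \cite{madow}. Proving that a linear program has an integer optimum by rounding it with dependent random choices is also an established method. Bertsimas, Teo, and Vohra \cite{btv} use it for several problems, including uncapacitated lot-sizing. We claim neither technique as new. Our contribution is to apply them to Theorem~\ref{thm:main}, where the grid controls the cost and the number of outputs at once and so gives both parts together.

If inputs are read as clients and outputs as facilities, the linear program for $C^*(L)$ is a $k$-median relaxation with budget $L$. Part~1 of the theorem is then an integrality statement for facility location, of the kind long known for lot-sizing \cite{kb}. A closely related result with a budget is Lemma~9 of Hajiaghayi, Hu, Li, Li, and Saha \cite{hhlls}, which gives an integer optimum when the costs are distances on a line and the budget is an integer. They split facilities so that each client is served by a consecutive segment, write a second linear program, and appeal to total unimodularity. Their segments play the role of our windows $W_x$. Our argument needs no second program or integrality theorem, and it treats fractional budgets directly.

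Finally, other work studies neighboring design problems. Saeidian, Cervia, Oechtering, and Skoglund \cite{scos} find the optimal trade-off between maximal leakage and Hamming distortion. Reed and Reiter \cite{rr} and Simon, Petrui, Pinz\'on, and Palamidessi \cite{sppp} minimize leakage under a hard limit on the padding of each object. The proofs below do not rely on any cited result.

\appendix
\section{Proofs}\label{app}

\subsection{The Rounding Lemma}\label{app:round}

\begin{lemma}\label{lem:round}\textbf{(Rounding Lemma)}
Let $c$ satisfy the row condition, and let $L=k+\lambda$ with $k\ge1$ an integer and $0\le\lambda<1$. Every scheme $\bP$ with $\leak(\bP)\le L$ satisfies
\[
\cost(\bP)\ \ge\ \lambda\,C_d^*(k+1)+(1-\lambda)\,C_d^*(k).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Lay out the columns.}
Since $\sum_y\max_x p_{xy}\le L$, we can cut $[0,L)$, from left to right, into intervals $I_{y_1},\dots,I_{y_N}$ such that $I_y$ has length at least $\max_x p_{xy}$. Each has the form $[a,b)$ and may be empty. Put $g(t)=y$ for $t\in I_y$.

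\smallskip
\emph{Step 2: Slide each row to the left.}
Fix $x$. By the row condition, the intervals of the outputs legal for $x$ make up a final segment $[s_x,L)$, on which $c(x,g(t))$ is finite and nondecreasing in $t$. Inside each of these intervals $I_y$, mark a subinterval of length $p_{xy}$. The marked set $A_x\subseteq[s_x,L)$ has total length $1$, so the \emph{window} $W_x=[s_x,s_x+1)$ also fits in $[s_x,L)$. The sets $W_x\setminus A_x$ and $A_x\setminus W_x$ have equal length, and the first lies to the left of the second. Therefore
\begin{equation}\label{eq:window}
\int_{W_x}c(x,g(t))\,dt\ \le\ \int_{A_x}c(x,g(t))\,dt\ =\ \sum_y p_{xy}\,c(x,y).
\end{equation}

\emph{Step 3: Sample all rows with one grid.}
Let $\theta$ be uniform on $[0,1)$. Each window $W_x$ contains exactly one point $t_x$ of the grid $\theta+\mathbb Z$, and $t_x$ is uniform on $W_x$. Let $\bD_\theta$ be the deterministic scheme that sends each $x$ to the legal output $g(t_x)$. The interval $[0,L)$ contains $k+1$ grid points if $\theta<\lambda$ and $k$ grid points otherwise, and $\bD_\theta$ uses at most that many outputs. This gives the first inequality below, and \eqref{eq:window} gives the second:
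\[
\lambda\,C_d^*(k+1)+(1-\lambda)\,C_d^*(k)
\ \le\ \mathbb E\,\cost(\bD_\theta)
\ =\ \sum_x p(x)\int_{W_x}c(x,g(t))\,dt
\ \le\ \cost(\bP).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}.1}\label{app:one}

\begin{proof}
The minimum over $S_d$ exists because there are finitely many deterministic schemes. Call it $m$. Take any $(L,C)\in S$. Then $L\ge1$, and with $k=\lfloor L\rfloor$ and $\lambda=L-k$, Lemma~\ref{lem:round} gives
\[
C+\alpha L\ \ge\ \lambda\bigl[C_d^*(k+1)+\alpha(k+1)\bigr]+(1-\lambda)\bigl[C_d^*(k)+\alpha k\bigr]\ \ge\ m.
\]
Since $S_d\subseteq S$, the minimum over $S$ exists and equals $m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}.2}\label{app:two}

\begin{proof}
By convexity of $\leak$ and linearity of $\cost$, the scheme $\bP=\lambda\bP_1+(1-\lambda)\bP_2$ has
\[
\leak(\bP)\le\lambda(k+1)+(1-\lambda)k=L,
\qquad
\cost(\bP)=\lambda\,C_d^*(k+1)+(1-\lambda)\,C_d^*(k).
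\]
By Lemma~\ref{lem:round}, no scheme of exp-leak at most $L$ is cheaper, so $\cost(\bP)=C^*(L)$. By the choice of $\bP_i$, no deterministic scheme with at most $\leak(\bP_i)$ outputs is cheaper than $\bP_i$. Hence $\cost(\bP_i)=C_d^*(\leak(\bP_i))$ for $i=1,2$, which gives \eqref{eq:mix}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:shift}}\label{app:shift}

\begin{proof}
Let $k=\lfloor L\rfloor$, and let $n(\theta)$ be $k+1$ for $\theta<\lambda$ and $k$ otherwise. By Step~3 above, the excess cost
\[
e(\theta)=\cost(\bD_\theta)-C_d^*(n(\theta))
\]
is nonnegative. By Step~3 and \eqref{eq:curve}, its mean is at most $\cost(\bP)-C^*(L)=0$. All intervals in the construction are closed on the left and open on the right, so for each $\theta\in[0,1)$ the function $e$ is constant on some interval $[\theta,\theta+\varepsilon)$ with $\varepsilon>0$. Hence $e$ vanishes everywhere, and every $\bD_\theta$ is a cheapest deterministic scheme with at most $n(\theta)$ outputs. Now apply Theorem~\ref{thm:main}.2 with $\bP_2=\bD_\lambda$ and, if $\lambda>0$, with $\bP_1=\bD_0$. If $\lambda=0$, the first scheme has weight zero and plays no role.
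\end{proof}

\end{document}
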